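\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Qup}{\overline{Q}}
\newcommand{\Qlo}{\underline{Q}}
\newcommand{\yup}{\overline{y}}
\newcommand{\ylo}{\underline{y}}
\newcommand{\Dup}{\overline{\Delta}}
\newcommand{\Dlo}{\underline{\Delta}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Over}{\mathrm{Over}}
\newcommand{\Under}{\mathrm{Under}}
\newcommand{\Width}{\mathrm{Width}}
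\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel Reinforcement Learning without Bellman Completeness\\ via Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online reinforcement learning when the only thing known about the environment is that its optimal action-value function $Q^*$ has bounded norm in a reproducing kernel Hilbert space. The transitions are arbitrary, and the initial states may be chosen adversarially. For the Mat\'ern-$\nu$ kernel in dimension $d$, we give a model-free algorithm whose regret over $K$ episodes of length $H$ is $\widetilde O(\mathrm{poly}(H)\,K^{(\nu+d)/(2\nu+d)})$, where the polynomial depends on $\nu$ and $d$. This exponent of $K$ is optimal even for bandits. For the Gaussian kernel in fixed dimension, and for every kernel of fixed finite rank, the regret is $\widetilde O(\mathrm{poly}(H)\sqrt K)$. Earlier guarantees under the same assumption stop at $K^{(d+1)/(d+2)}$, however smooth the kernel is, and faster rates have required conditions on the Bellman operator or the transitions. The algorithm partitions the state-action space, keeps an ellipsoid of candidate models in each cell, and runs tabular $Q$-learning on the residual of the central model. When $Q^*$ is only within $\zeta$ of the function class, the regret grows by $O(HK\zeta)$, with an absolute constant.
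\end{abstract}

\section{Introduction}

Kernels are a standard way to model value functions on large or continuous state spaces. The most direct modelling assumption is \emph{realizability}: the optimal action-value function $Q^*$ lies in a ball of a known reproducing kernel Hilbert space (RKHS). In bandit problems nothing more is needed. For the Mat\'ern-$\nu$ kernel on $[0,1]^d$, the optimal regret over $K$ rounds is $K^{(\nu+d)/(2\nu+d)}$ up to logarithms \cite{scarlett,valko}, which approaches $\sqrt K$ as the smoothness $\nu$ grows.

With a horizon $H>1$ the situation is different. Each value estimate is fitted to targets built from the estimate at the next step. These targets need not resemble any function in the RKHS, and a regression step can magnify their errors. Repeating this $H$ times magnifies them exponentially. Analyses of kernel methods avoid the difficulty by assuming more than realizability. They require the transitions to be smooth, or they require \emph{Bellman completeness}, meaning that the Bellman operator maps candidate value functions back into the function class \cite{yang,vo,maran,hu}. Even under such conditions, optimal regret was posed as an open problem \cite{vakili}. The conditions are also restrictive. Completeness fails, for example, when the state never changes, since a maximum of smooth functions has kinks. Methods that only average nearby targets do not magnify errors, and they work under realizability alone \cite{dong,song,sinclair}. But they use at most one derivative, and their regret bounds remain at $K^{(d+1)/(d+2)}$ even for the Gaussian kernel. This leaves a basic question: \emph{can the bandit rate be attained under realizability alone, with polynomial dependence on the horizon?} There is reason for doubt, since for linear kernels in high dimension the problem is exponentially hard \cite{weisz,wwk}.

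We show that the answer is yes for the Mat\'ern and Gaussian kernels in every fixed dimension. Table~\ref{tab:rates} compares the Mat\'ern exponents. For $\nu>1$, our bound improves polynomially on what was known under realizability, and also on the bounds in the table that assume completeness. The same algorithm has $\sqrt K$ regret for any fixed number of linear features.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Method & Assumption & Exponent of $K$\\
\hline
Optimistic value iteration \cite{yang} & completeness & $(\nu+3d/2)/(2\nu+d)$\\
Local linear models \cite{maran} & completeness & $(\nu+2d)/(2\nu+2d)$\\
Aggregated $Q$-learning \cite{dong,song,sinclair} & realizability & $(d+1)/(d+2)$\\
\textbf{Theorem~\ref{thm:matern}} & \textbf{realizability} & $(\nu+d)/(2\nu+d)$\\
\hline
Lower bound \cite{scarlett} & bandits & $(\nu+d)/(2\nu+d)$\\
\hline
\end{tabular}
\caption{Regret for the Mat\'ern kernel with $\nu>1$. The exponent in the first row is computed in \cite{maran}.}
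\label{tab:rates}
\end{table}

The method is as follows. We divide the state-action space into cells on which $Q^*$ is close to a polynomial of low degree. In each cell we keep an ellipsoid that contains the coefficients of this polynomial. We subtract the polynomial at the center of the ellipsoid, and learn the residual by averaging targets within bins. The bins follow the shape of the ellipsoid, so the bias of averaging at a point is a small fraction of the ellipsoid's width in the direction of that point. At each visit there are two cases. If the confidence interval obtained by averaging is much narrower than the ellipsoid, we use it to halve the ellipsoid's volume. This happens only logarithmically many times. Otherwise, the bias is at most a $1/H$ fraction of the interval. Errors therefore grow by a factor $1+O(1/H)$ per step, and by a constant factor over the episode. The number of bins in a cell depends only logarithmically on the target accuracy, which is why the higher-order rate is retained.

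\subsection{Related Work}

For kernel-based reinforcement learning, \cite{yang} analyze optimistic least-squares value iteration under a closure condition on the Bellman operator. \cite{vo} combine it with the domain partitioning of \cite{janz}. They report the exponent $(\nu+d)/(2\nu+d)$ when the rewards and transition densities lie in the RKHS and the eigenvalues on subdomains satisfy a scaling condition. The problem in \cite{vakili} is also stated for transition densities in the RKHS. \cite{maran} use polynomial models on the cells of a partition, as \cite{lws} do for bandits, and assume that the Bellman operator preserves smoothness. We use the same local polynomial approximation. Recently, \cite{hu} determined the minimax regret for Sobolev rewards and transition densities. Their model has bounded state-occupancy densities, and its minimax exponent is smaller than the bandit exponent. All of these reinforcement learning results constrain the dynamics. Ours does not.

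Under realizability alone, deterministic systems can be learned efficiently \cite{wen}. Stochastic systems with $D$ linear features can require $2^{\Omega(\min(D,H))}$ samples \cite{weisz,wwk}. A linear kernel has information gain $O(D\log K)$, so no regret bound of the form $\mathrm{poly}(H,\text{information gain})\sqrt K$ holds for all kernels in our setting. Polynomial bounds are known with further help, such as a suboptimality gap together with the ability to revisit states \cite{li}. The work closest to ours is $Q$-learning on aggregated states \cite{dong} and on metric spaces \cite{song,sinclair}. With $m$ aggregates on which $Q^*$ varies by $\varepsilon$, \cite{dong} obtain regret $\widetilde O(\sqrt{H^5mK}+HK\varepsilon)$. Our Theorem~\ref{thm:main} has the same form, but $\varepsilon$ is the error of a piecewise \emph{linear} model in arbitrary features.

For misspecified kernel bandits, \cite{bk} bound the cost of an approximation error $\zeta$ by $K\zeta$ times the square root of the information gain. \cite{ms} reduce this amplification by localization, including domain splitting. Theorem~\ref{thm:approx} gives an absolute constant per step for every horizon. It takes an upper bound on $\zeta$ as input.

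Several of our tools are classical. The stability of averaging in dynamic programming is studied in \cite{gordon}, and aggregation is used to correct a current approximation in \cite{bc}. Our step sizes, and the way they are summed, come from \cite{jin}. Paired upper and lower estimates with these step sizes appear in \cite{bai}. Cutting an ellipsoid of parameters only when it is wide in the current direction is used for contextual pricing in \cite{cohen}. The new step is to tie the bins to the ellipsoid, which turns the additive bias of aggregation into a relative error.

Section~\ref{sec:prelim} states the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:regret} bounds its regret for a general partition. Section~\ref{sec:cases} treats three kernel families and then allows approximation error. The proofs are in the appendix.

\section{Preliminaries and Problem Setup}\label{sec:prelim}

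\textbf{Episodic Markov Decision Processes}. Let $\cS$ be a standard Borel state space, $\cA$ a finite action set, and $\cZ=\cS\times\cA$. No regret bound depends on $|\cA|$, and Section~\ref{sec:approx} covers continuous actions. At step $h\in[H]$, playing $z=(s,a)$ produces a reward $r\in[0,1]$ and a next state $s'$, drawn from an unknown law $P_h(\cdot\mid z)$. The optimal values are given by $V^*_{H+1}=0$ and
\[
Q_h^*(z)=\E_{(r,s')\sim P_h(\cdot\mid z)}\big[r+V^*_{h+1}(s')\big],\qquad V_h^*(s)=\max_{a\in\cA}Q_h^*(s,a).
\]

\textbf{Regret}. In episode $k\in[K]$, the initial state $s_1^k$ may depend arbitrarily on the past. The learner follows a policy $\pi^k$, visits $z_h^k=(s_h^k,a_h^k)$, and observes rewards $r_h^k$. Writing $V_1^\pi$ for the expected total reward of $\pi$, the regret is
\[
\Reg(K)=\sum_{k=1}^K\big(V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)\big)\le HK.
\]

\textbf{Reproducing Kernel Hilbert Spaces}. Let $\kappa$ be a known kernel on $\cZ$ with $\kappa(z,z)\le1$, and let $\cH$ be its RKHS. Realizability means that $\|Q_h^*\|_\cH\le B$ for all $h$, with $B\ge1$ known. For stationary kernels we are given a measurable map $x:\cZ\to[0,1]^d$, such as the concatenation of state and action, and
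\begin{equation}\label{eq:bochner}
\kappa(z,z')=\E_{\omega\sim\Pi}\cos\ip{\omega}{x(z)-x(z')}.
\end{equation}
For the Mat\'ern-$\nu$ kernel, $\Pi$ has density proportional to $(c_0+\|\omega\|^2)^{-(\nu+d/2)}$, with $c_0>0$. For the Gaussian kernel, $\Pi$ is a centered isotropic Gaussian. Norms without a subscript are Euclidean.

\medskip
\textbf{Partition-specific notation}. Let $\{C_1,\dots,C_m\}$ be a measurable partition of $\cZ$ into \emph{cells}. Let $\phi:\cZ\to\real^D$ be a measurable feature map with $\|\phi(z)\|\le1$. The algorithm also receives $K$, a radius $R\ge1$, an accuracy $\varepsilon\in(0,1]$, and a failure probability $\delta\in(0,1)$. We set
\[
\iota=\log\frac{4HK^2}{\delta},\qquad \ell=\Big\lceil\log_2\frac{10RDH}{\varepsilon}\Big\rceil,\qquad \eta=\frac1{16H\sqrt D},\qquad q=1+\frac1H .
\]

\textbf{Step sizes}. Let $\alpha_n=(H+1)/(H+n)$ and $\alpha_n^j=\alpha_j\prod_{l=j+1}^n(1-\alpha_l)$ for $1\le j\le n$. By \cite[Section 4, Lemma 4.1]{jin}, for all $n,j\ge1$,
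\begin{equation}\label{eq:alpha}
\sum_{l=1}^n\alpha_n^l=1,\qquad \sum_{l=1}^n(\alpha_n^l)^2\le\frac{2H}{n},\qquad \sum_{l=j}^\infty\alpha_l^j=q .
\end{equation}

\section{Partitioned Ellipsoid $Q$-learning: PEQ}\label{sec:alg}

PEQ keeps a separate local learner for each step $h$ and cell $C_i$. We describe one of them and omit the indices $(h,i)$.

\medskip
\textbf{Ellipsoid}. The learner holds an ellipsoid $E=\{c+Lu:\|u\|\le1\}\subset\real^D$, starting from $c=0$ and $L=2R\,I$. For $z\in C_i$, define
\[
\psi(z)=L^\top\phi(z),\qquad \rho(z)=\|\psi(z)\|.
\]
As $\theta$ ranges over $E$, the prediction $\ip{\theta}{\phi(z)}$ ranges over $\ip{c}{\phi(z)}\pm\rho(z)$.

\medskip
\textbf{Bins}. The points with $\rho(z)\le\varepsilon$ form one bin. Every other point has a \emph{shell} $j=\lceil\log_2(\rho(z)/\varepsilon)\rceil\ge1$, and belongs to the bin with label
\begin{equation}\label{eq:bin}
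\big(j,\ \lfloor\psi(z)/\sigma_j\rfloor\big),\qquad \sigma_j=\frac{2^j\varepsilon}{32HD},
\end{equation}
where the floor is taken in each coordinate. Each bin has a \emph{record} $(n,\yup,\ylo)$, initially $(0,0,0)$. Only records with $n\ge1$ need to be kept in memory.

\medskip
\textbf{Intervals}. If the record of $z$ has $n=0$, set $\Qup(z)=H$ and $\Qlo(z)=0$. Otherwise, with $\clip$ denoting projection onto $[0,H]$, set
\begin{equation}\label{eq:interval}
\begin{aligned}
\Qup(z)&=\clip\big(\ip{c}{\phi(z)}+\yup+\beta(z)\big),\\
\Qlo(z)&=\clip\big(\ip{c}{\phi(z)}+\ylo-\beta(z)\big),
\end{aligned}
\qquad\quad \beta(z)=\sqrt{\frac{H^3\iota}{n}}+4\varepsilon+\eta\,\rho(z).
\end{equation}
Let $\Qup_h^k,\Qlo_h^k,\beta_h^k$ be these functions at the start of episode $k$, with each local learner used on its own cell. Set $\Qup_{H+1}^k=\Qlo_{H+1}^k=0$.

\medskip
\textbf{Acting}. In episode $k$, play $a_h^k\in\arg\max_a\Qup_h^k(s_h^k,a)$, breaking ties in a fixed order. Write $w_h^k=\Qup_h^k(z_h^k)-\Qlo_h^k(z_h^k)$.

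\medskip
\textbf{Updating}. After the episode, for each $h$, the local learner whose cell contains $z=z_h^k$ makes exactly one of two updates.
\begin{enumerate}
\item \emph{Cut}, if $\rho(z)\ge2\sqrt D\,(w_h^k+4\varepsilon)$. Let
\[
v=\frac{\psi(z)}{\rho(z)},\qquad t=\frac1{\rho(z)}\Big(\frac{\Qup_h^k(z)+\Qlo_h^k(z)}2-\ip{c}{\phi(z)}\Big).
\]
Replace $(c,L)$ by
\begin{equation}\label{eq:cut}
c'=c+tLv,\qquad L'=\sqrt{1+1/D}\;L\big(I-\tfrac34vv^\top\big),
\end{equation}
and erase all records of this local learner.

\item \emph{Store}, otherwise. In the record of $z$, increase $n$ by one and then set
\begin{align*}
\yup&\leftarrow(1-\alpha_n)\,\yup+\alpha_n\big(r_h^k+\Qup_{h+1}^k(z_{h+1}^k)-\ip{c}{\phi(z)}\big),\\
\ylo&\leftarrow(1-\alpha_n)\,\ylo+\alpha_n\big(r_h^k+\Qlo_{h+1}^k(z_{h+1}^k)-\ip{c}{\phi(z)}\big).
\end{align*}
\end{enumerate}
By induction, $\yup\ge\ylo$ and $w_h^k\ge0$ always hold. Hence $\rho(z)>0$ at a cut, and the update is well defined. Once the cell and features of $z$ are known, an evaluation of \eqref{eq:interval} or an update takes $O(D^2)$ operations and one table lookup, apart from discarding old records.

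\section{Regret of PEQ}\label{sec:regret}

We measure errors only at the pairs that the algorithm visits.

\begin{definition}\label{def:terms}
For $h\in[H]$, let
\begin{align*}
\textbf{Suboptimality}:\quad&\Gap_h=\textstyle\sum_{k}\big(V_h^*(s_h^k)-Q_h^*(z_h^k)\big),\\
\textbf{Overestimation}:\quad&\Over_h=\textstyle\sum_{k}\big(\Qup_h^k(z_h^k)-Q_h^*(z_h^k)\big),\\
\textbf{Underestimation}:\quad&\Under_h=\textstyle\sum_{k}\big(Q_h^*(z_h^k)-\Qlo_h^k(z_h^k)\big),\\
\textbf{Width}:\quad&\Width_h=\Over_h+\Under_h=\textstyle\sum_k w_h^k .
\end{align*}
The errors of the targets passed back from step $h$ are
\[
\Dup_h^k=\Qup_h^k(z_h^k)-V_h^*(s_h^k),\qquad \Dlo_h^k=V_h^*(s_h^k)-\Qlo_h^k(z_h^k).
\]
All these quantities are zero for $h=H+1$.
\end{definition}

\begin{lemma}[Regret Decomposition]\label{lem:decomp}
With probability at least $1-\delta/2$,
\[
\Reg(K)\le\sum_{h=1}^H\Gap_h+H^2\sqrt{K\iota}.
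\]
\end{lemma}

It remains to bound the terms of Definition~\ref{def:terms}. We first state the assumptions, then control the ellipsoids and bins, and finally relate the errors at step $h$ to those at step $h+1$.

\subsection{Assumptions}

The first assumption is our only condition on the environment. It involves $Q^*$ and no other function.

\begin{assumption}[Local approximation]\label{as:approx}
For every $h\in[H]$ and $i\in[m]$, there is $\theta_{h,i}\in\real^D$ with $\|\theta_{h,i}\|\le R$ and
\[
|Q_h^*(z)-\ip{\theta_{h,i}}{\phi(z)}|\le\varepsilon\qquad\text{for all }z\in C_i .
\]
\end{assumption}

The second is optional and concerns the features, which the user chooses. It reduces the number of bins.

\begin{assumption}[Polynomial features]\label{as:poly}
On each cell, every coordinate of $\phi(z)$ is a polynomial of degree at most $p$ in $x(z)\in\real^d$, where $p\ge1$.
\end{assumption}

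Define the \emph{effective number of states} of the partition by
\begin{equation}\label{eq:Gamma}
\Gamma=2mD\ell^2N,\qquad N=\begin{cases}(65HD)^D&\text{in general},\\ (1500\,pHD^2)^d&\text{under Assumption~\ref{as:poly}}.\end{cases}
\end{equation}

\subsection{Ellipsoid Control}

A cut keeps every parameter that is nearly consistent with the current interval, and at least halves the volume.

\begin{lemma}[Cuts]\label{lem:cut}
Suppose that a cut at $z=z_h^k$ replaces $E$ by $E'$. Then $\mathrm{vol}(E')\le\mathrm{vol}(E)/2$, and $E'$ contains every $\theta\in E$ with $\Qlo_h^k(z)-2\varepsilon\le\ip{\theta}{\phi(z)}\le\Qup_h^k(z)+2\varepsilon$.
\end{lemma}

Correct ellipsoids give correct intervals, and correct intervals give correct cuts. This yields the next lemma by induction.

\begin{lemma}[Validity]\label{lem:valid}
Under Assumption~\ref{as:approx}, there is an event $\cE$ of probability at least $1-\delta/2$ on which the following hold for all $k,h,i$.
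\begin{enumerate}
\item[(a)] Every ellipsoid held by the local learner $(h,i)$ contains the ball of radius $\varepsilon$ around $\theta_{h,i}$.
\item[(b)] $\Qlo_h^k\le Q_h^*\le\Qup_h^k$ on $\cZ$, and $\Dup_h^k,\Dlo_h^k\ge0$.
\item[(c)] If at the start of episode $k$ the step-$h$ record of $z$ holds $n\ge1$ samples, from episodes $k_1<\dots<k_n$, then
\[
\Qup_h^k(z)-Q_h^*(z)\le\sum_{j=1}^n\alpha_n^j\Dup_{h+1}^{k_j}+2\beta_h^k(z),\qquad
Q_h^*(z)-\Qlo_h^k(z)\le\sum_{j=1}^n\alpha_n^j\Dlo_{h+1}^{k_j}+2\beta_h^k(z).
\]
\end{enumerate}
\end{lemma}

Call a visit \emph{exceptional} if it causes a cut or is the first sample stored in a record. Call all other visits \emph{regular}.

\begin{lemma}[Exceptional visits]\label{lem:count}
On $\cE$, each step $h$ has at most $\Gamma$ exceptional visits.
\end{lemma}

\subsection{Bounds on $\Over_h$, $\Under_h$ and $\Gap_h$}

At a regular visit the test for a cut has failed. The bias $\eta\rho(z)$ in \eqref{eq:interval} can then be charged to the width of the interval. This produces the last term in each of the following bounds.

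\begin{lemma}[Error Propagation]\label{lem:prop}
Let $\Lambda=5\sqrt{H^3\iota\,\Gamma K}+9K\varepsilon$. On $\cE$, for every $h\in[H]$,
\begin{align}
\Over_h&\le q\,(\Over_{h+1}-\Gap_{h+1})+\Lambda+\frac{\Width_h}{4H},\label{eq:over}\\
\Under_h&\le q\,(\Under_{h+1}+\Gap_{h+1})+\Lambda+\frac{\Width_h}{4H}.\label{eq:under}
\end{align}
\end{lemma}

The sum of the two inequalities is a recursion for the widths alone. Substituting its solution in \eqref{eq:over} bounds the suboptimality.

\begin{theorem}[General partitions]\label{thm:main}
Under Assumption~\ref{as:approx}, with probability at least $1-\delta$, PEQ satisfies
\[
\Reg(K)\le46\sqrt{H^5\iota\,\Gamma K}+81HK\varepsilon ,
\]
where $\Gamma$ is given by \eqref{eq:Gamma}.
\end{theorem}

For a given partition and feature map, $\Gamma$ depends on $R$ and $\varepsilon$ only through the logarithm $\ell$.

\section{Bounds for Specific Kernels}\label{sec:cases}

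We now choose the partition and the features. Throughout, $\widetilde O$ hides powers of $\log(2BHK/\delta)$. In Theorems~\ref{thm:matern} and~\ref{thm:gauss}, these powers and the implied constants may depend on $d$ and on the fixed parameters of the kernel.

\subsection{$Q^*\in\cH$ --- Exact realizability}

\begin{theorem}[Finite rank kernels]\label{thm:rank}
Let $\kappa(z,z')=\ip{\phi(z)}{\phi(z')}$ with $\phi(z)\in\real^D$, and let $\|Q_h^*\|_\cH\le B$ for all $h$. With one cell, $R=B$ and $\varepsilon=1/K$, PEQ satisfies, with probability at least $1-\delta$,
\[
\Reg(K)=O\Big((65HD)^{D/2}\sqrt{DH^5K}\,\log^{3/2}\frac{2BDHK}{\delta}\Big).
\]
\end{theorem}

Linear realizability therefore gives regret $\widetilde O(\mathrm{poly}(H)\sqrt K)$ in each fixed dimension. Exponential dependence on $D$ cannot be avoided in general \cite{weisz,wwk}.

For stationary kernels we use polynomial features, through the following standard type of approximation bound.

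\begin{lemma}[Polynomial approximation]\label{lem:poly}
Let $\kappa$ satisfy \eqref{eq:bochner}, and let $C\subseteq\cZ$ satisfy $\|x(z)-x_0\|\le\lambda$ for all $z\in C$. Let $D=\binom{p+d}{d}$, and let $\sqrt D\,\phi(z)$ list the monomials of degree at most $p$ in $(x(z)-x_0)/\lambda$. Then $\|\phi\|\le1$ on $C$. For every $f$ with $\|f\|_\cH\le B$, there is $\theta$ such that
\[
\|\theta\|\le B\sqrt D\,e^{\sqrt d(p+1)},\qquad
\sup_{z\in C}|f(z)-\ip{\theta}{\phi(z)}|\le B\Big(\E_{\omega\sim\Pi}\min\Big\{1,\frac{(\lambda\|\omega\|)^{p+1}}{(p+1)!}\Big\}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{theorem}[Mat\'ern kernels]\label{thm:matern}
Let $\kappa$ be the Mat\'ern-$\nu$ kernel, $\nu>0$, and let $\|Q_h^*\|_\cH\le B$ for all $h$. Use polynomials of degree $\lceil\nu\rceil$ on a partition of $[0,1]^d$ into $M^d$ equal cubes, where $M=\lceil(B^2K/H^{d+3})^{1/(2\nu+d)}\rceil$. With $R$ and $\varepsilon$ chosen as in the proof, PEQ satisfies, with probability at least $1-\delta$,
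\[
\Reg(K)=\widetilde O\Big(B^{\frac{d}{2\nu+d}}\;H^{1+\frac{\nu(d+3)}{2\nu+d}}\;K^{\frac{\nu+d}{2\nu+d}}\Big).
\]
The same bound holds if instead $Q_h^*=f_h\circ x$, where each $f_h$ has $\nu$-H\"older norm at most $B$ on $[0,1]^d$.
\end{theorem}

The exponents of $K$ and $B$ cannot be improved over this class of problems. This is the bandit lower bound of \cite{scarlett}. That paper uses Gaussian noise, so we record the version with bounded rewards.

\begin{proposition}\label{prop:lower}
For each Mat\'ern kernel there are $B_0,c>0$ with the following property. For all $H\ge1$, $B\ge B_0$ and sufficiently large $K$, every algorithm has $\E\,\Reg(K)\ge cB^{d/(2\nu+d)}K^{(\nu+d)/(2\nu+d)}$ on some problem with $\max_h\|Q_h^*\|_\cH\le B$.
\end{proposition}

\begin{theorem}[Gaussian kernel]\label{thm:gauss}
Let $\kappa$ be the Gaussian kernel, and let $\|Q_h^*\|_\cH\le B$ for all $h$. With one cell and polynomials of a suitable degree $O(\log(2BK))$, PEQ satisfies, with probability at least $1-\delta$,
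\[
\Reg(K)=\widetilde O\big(H^{(d+5)/2}\sqrt K\big).
\]
\end{theorem}

Here $D$ grows like $\log^dK$, so the general count $N=(65HD)^D$ would be useless. Assumption~\ref{as:poly} is what keeps the number of bins polylogarithmic in $K$.

\subsection{$Q^*\notin\cH$ --- Approximate realizability}\label{sec:approx}

The local learners share no parameters, so each cell may have its own approximating function.

\begin{theorem}[Approximation error]\label{thm:approx}
Take the kernel, partition and features of Theorem~\ref{thm:rank}, \ref{thm:matern} or~\ref{thm:gauss}. In place of realizability, suppose that a known $\zeta\ge0$ has the following property: for every $h$ and $i$, some $f_{h,i}$ with $\|f_{h,i}\|_\cH\le B$ satisfies $\sup_{C_i}|Q_h^*-f_{h,i}|\le\zeta$. If $\varepsilon$ is replaced by $\min\{1,\varepsilon+\zeta\}$, then the bound of that theorem holds with the additional term $81HK\zeta$.
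\end{theorem}

The additional term involves neither the dimension nor the information gain. Its order is necessary whenever $\zeta\le1$ and the function class contains the constants in $[0,H\zeta]$. To see this, take one state and $2HK$ actions. A uniformly random action pays $\zeta$ at every step, and the others pay $0$. Each $Q_h^*$ is within $\zeta$ of the constant $(H-h)\zeta$. With probability at least $1/2$ the learner never tries the paying action, so its expected regret is at least $HK\zeta/2$.

Theorem~\ref{thm:approx} also covers a cube of actions, with $x(s,a)=(s,a)$, in Theorems~\ref{thm:matern} and~\ref{thm:gauss}. The function classes there are uniformly equicontinuous. Hence there is a finite grid of actions on which every $Q_h^*(s,\cdot)$ comes within $1/(H^2K)$ of its maximum. By backward induction, restricting to this grid changes all optimal values by at most $\zeta=1/(HK)$. The regret bound therefore increases by $O(1)$.

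\section{Conclusion}

For Mat\'ern kernels in fixed dimension, realizability of $Q^*$ is enough to attain the optimal bandit exponent, with polynomial dependence on the horizon. For Gaussian kernels in fixed dimension, and for kernels of fixed rank, it is enough for $\sqrt K$ regret up to logarithms. We do not claim that the powers of $H$ are optimal. They grow with the dimension, and it is open whether they must. It also remains open to adapt to an unknown norm bound or approximation error.

\section{Appendix}

\subsection{Definitions and Notation}

The cuts of a local learner divide its history into \emph{phases}. Within a phase, $c$, $L$ and the bins are fixed. We regard records from different phases as different records. Let
\[
\xi_h^k=r_h^k+V^*_{h+1}(s_{h+1}^k)-Q_h^*(z_h^k).
\]
Given the history up to and including the choice of $a_h^k$, this variable has mean zero and lies in an interval of length $H$.

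We use two standard results. The first is the Azuma--Hoeffding inequality with predictable weights. Let $(X_k)$ be martingale differences, each lying conditionally in an interval of length $b$. Let $(g_k)$ be predictable, with $\sum_kg_k^2\le S$ almost surely for a constant $S$. Then, for $y>0$,
\begin{equation}\label{eq:azuma}
\prob\Big(\sum_kg_kX_k>y\Big)\le\exp\Big(-\frac{2y^2}{b^2S}\Big).
\end{equation}
The second is Warren's theorem \cite{warren}, in the form of \cite[Corollary 2.1]{gj}: a list of $n\ge d$ real polynomials of degree at most $p$ on $\real^d$ takes at most $(8epn/d)^d$ sign vectors in $\{-1,0,1\}^n$.

\subsection{Proof of Lemma~\ref{lem:decomp}}

Condition on the history up to and including $s_1^k$, which determines $\pi^k$. We have
\[
G_k:=\sum_{h=1}^H\big(V_h^*(s_h^k)-Q_h^*(z_h^k)\big)=V_1^*(s_1^k)-\sum_{h=1}^Hr_h^k+\sum_{h=1}^H\xi_h^k .
\]
The conditional mean of $G_k$ is therefore $V_1^*(s_1^k)-V_1^{\pi^k}(s_1^k)$. Also $0\le G_k\le H^2$ and $\sum_kG_k=\sum_h\Gap_h$. By \eqref{eq:azuma}, the probability that $\Reg(K)-\sum_kG_k>H^2\sqrt{K\iota}$ is at most $e^{-2\iota}\le\delta/2$. \qed

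\subsection{Proof of Lemma~\ref{lem:cut}}

Write $L'=LT$, where $T=\sqrt{1+1/D}\,(I-\frac34vv^\top)$. Since $\|v\|=1$,
\[
\det T=\tfrac14(1+1/D)^{D/2}\le\sqrt e/4<\tfrac12,
\]
which gives the volume bound.

Let $\theta=c+Lu$, with $\|u\|\le1$, satisfy the inequalities in the lemma. We have $\ip{\theta}{\phi(z)}=\ip{c}{\phi(z)}+\rho(z)\ip{u}{v}$. The definition of $t$ and the condition for a cut give
\[
|\ip{u}{v}-t|\le\frac{w_h^k+4\varepsilon}{2\rho(z)}\le\frac1{4\sqrt D}.
\]
Now $\theta=c'+L'u'$ with $u'=T^{-1}(u-tv)$. If $u_\perp$ is the component of $u$ orthogonal to $v$, then
\[
\|u'\|^2=\frac{D}{D+1}\Big(16\,(\ip{u}{v}-t)^2+\|u_\perp\|^2\Big)\le\frac{D}{D+1}\Big(\frac1D+1\Big)=1 .
\]
Thus $\theta\in E'$. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}

\textbf{The event $\cE$}. Fix $h\in[H]$ and $k_1,n\in[K]$. If a step-$h$ record receives its first sample in episode $k_1$, let $k_1<k_2<\cdots$ be the episodes in which it receives samples. Put $g_k=\alpha_n^j$ if $k=k_j$ for some $j\le n$. Put $g_k=0$ in all other cases, including when there is no such record.

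The choice between cutting and storing, and the bin of $z_h^k$, depend only on $z_h^k$ and the state of the algorithm at the start of episode $k$. Thus $g_k$ is determined before $(r_h^k,s_{h+1}^k)$ is drawn. By \eqref{eq:alpha}, $\sum_kg_k^2\le2H/n$. By \eqref{eq:azuma}, $|\sum_kg_k\xi_h^k|\le\sqrt{H^3\iota/n}$ except with probability $2e^{-\iota}$.

Let $\cE$ be the event that this holds for all $HK^2$ triples $(h,k_1,n)$. Then $\prob(\cE)\ge1-\delta/2$. On $\cE$, every record that holds $n\ge1$ samples satisfies
\begin{equation}\label{eq:noise}
\Big|\sum_{j=1}^n\alpha_n^j\,\xi_h^{k_j}\Big|\le\sqrt{\frac{H^3\iota}{n}} .
\end{equation}

\textbf{Induction}. Work on $\cE$. The initial ellipsoids satisfy (a), because $R+\varepsilon\le2R$. Suppose that (a) holds for all ellipsoids up to the start of episode $k$, and that (b) holds for all earlier episodes. We prove (b) and (c) for episode $k$, and then (a) after its updates.

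\medskip
\textbf{Bound on the residual within a bin}. Fix $(h,i)$, with current ellipsoid $(c,L)$, and let $F(z)=Q_h^*(z)-\ip{c}{\phi(z)}$ on $C_i$. By (a), $\theta_{h,i}=c+Lu$ for some $\|u\|\le1$. Hence $|F(z)-\ip{u}{\psi(z)}|\le\varepsilon$ on $C_i$.

Let $z,z'$ share a bin. If it is the bin $\{\rho\le\varepsilon\}$, then $\|\psi(z)-\psi(z')\|\le2\varepsilon$. If it lies in shell $j$, then
\[
\|\psi(z)-\psi(z')\|\le\sqrt D\,\sigma_j=\eta\,2^{j-1}\varepsilon\le\eta\,\rho(z).
\]
In both cases,
\begin{equation}\label{eq:residual}
|F(z)-F(z')|\le4\varepsilon+\eta\,\rho(z).
\end{equation}

\textbf{Bound on the intervals}. If the record of $z$ is empty, its interval is $[0,H]$ and contains $Q_h^*(z)$. Otherwise, all samples in the record were stored with the current center $c$. Unrolling the updates gives
\[
\yup=\sum_{j=1}^n\alpha_n^j\big(F(z_h^{k_j})+\xi_h^{k_j}+\Dup_{h+1}^{k_j}\big),\qquad
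\ylo=\sum_{j=1}^n\alpha_n^j\big(F(z_h^{k_j})+\xi_h^{k_j}-\Dlo_{h+1}^{k_j}\big).
\]
The weights are nonnegative and sum to one. By \eqref{eq:noise} and \eqref{eq:residual},
\begin{align*}
\Big|\ip{c}{\phi(z)}+\yup-Q_h^*(z)-\sum_j\alpha_n^j\Dup_{h+1}^{k_j}\Big|&\le\beta_h^k(z),\\
\Big|\ip{c}{\phi(z)}+\ylo-Q_h^*(z)+\sum_j\alpha_n^j\Dlo_{h+1}^{k_j}\Big|&\le\beta_h^k(z).
\end{align*}
Since $k_j<k$, the target errors in these sums are nonnegative. Thus the unclipped endpoints in \eqref{eq:interval} enclose $Q_h^*(z)$ and satisfy (c). Clipping preserves both facts, because $Q_h^*(z)\in[0,H]$.

Since the action is greedy,
\[
\Qup_h^k(z_h^k)=\max_a\Qup_h^k(s_h^k,a)\ge V_h^*(s_h^k)\ge Q_h^*(z_h^k)\ge\Qlo_h^k(z_h^k).
\]
This gives $\Dup_h^k,\Dlo_h^k\ge0$ and completes (b).

\medskip
\textbf{The next ellipsoid}. Suppose that $(h,i)$ makes a cut at $z=z_h^k$, and let $\|\theta-\theta_{h,i}\|\le\varepsilon$. Then $\theta\in E$ and $|\ip{\theta}{\phi(z)}-Q_h^*(z)|\le2\varepsilon$. By (b) and Lemma~\ref{lem:cut}, $\theta\in E'$. This proves (a) after the update. \qed

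\subsection{Proof of Lemma~\ref{lem:count}}

Fix a local learner.

\medskip
\textbf{Number of phases}. The first ellipsoid is a ball of radius $2R$, each cut at least halves the volume, and every ellipsoid contains a ball of radius $\varepsilon$. So there are at most $1+D\log_2(2R/\varepsilon)\le D\ell$ phases.

\medskip
\textbf{Number of shells}. A stored point has $\rho(z)<2\sqrt D(H+4)\le10DH$. Its shell, if it has one, is therefore at most $\ell$.

\medskip
\textbf{Number of bins in a shell}. Fix a phase and a shell $j$. For points in this shell, each coordinate of $\psi(z)/\sigma_j$ lies in $[-32HD,32HD]$. Its floor takes at most $65HD$ values, so there are at most $(65HD)^D$ labels.

The label is also determined by the signs of
\[
\psi_l(z)-b\,\sigma_j,\qquad l\in[D],\quad b\in\mathbb{Z},\quad|b|\le32HD.
\]
Under Assumption~\ref{as:poly}, these are at most $65HD^2$ polynomials of degree at most $p$ in $x(z)$, whatever the matrix $L$. Repeat polynomials to obtain a list of length $\max\{d,65HD^2\}$. Warren's theorem bounds the number of labels by $(8e\cdot65\,pHD^2)^d\le(1500\,pHD^2)^d$.

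\medskip
\textbf{Overall Bound}. A phase has at most $1+\ell N$ nonempty records and one cut. It therefore has at most $2+\ell N\le2\ell N$ exceptional visits. Multiplying by $D\ell$ phases and $m$ cells gives $\Gamma$. \qed

\subsection{Proof of Lemma~\ref{lem:prop}}

Fix $h$, and split $\Over_h$ into the contributions of exceptional and regular visits.

\medskip
\textbf{Exceptional visits}. There are at most $\min\{\Gamma,K\}\le\sqrt{\Gamma K}$ of them, and each contributes at most $H$. Since $\iota\ge1$, their total is at most $\sqrt{H^3\iota\,\Gamma K}$.

\medskip
\textbf{Regular visits}. Consider a regular visit in episode $k$ to a record that already holds $n\ge1$ samples. No cut occurs, so
\[
\eta\,\rho(z_h^k)\le2\sqrt D\,\eta\,(w_h^k+4\varepsilon)=\frac{w_h^k+4\varepsilon}{8H}.
\]
By Lemma~\ref{lem:valid}(c), the visit contributes at most
\begin{equation}\label{eq:regular}
\sum_{j=1}^n\alpha_n^j\Dup_{h+1}^{k_j}+2\sqrt{\frac{H^3\iota}{n}}+9\varepsilon+\frac{w_h^k}{4H}.
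\end{equation}
We sum the four terms over the regular visits.

A regular visit increases the count of its record, so each value of $n$ occurs at most once per record. By \eqref{eq:alpha}, the $j$-th sample of a record receives total weight at most $\sum_{n\ge j}\alpha_n^j=q$. Each episode supplies a sample to at most one step-$h$ record, and all $\Dup_{h+1}^k$ are nonnegative. The first terms therefore sum to at most
\[
q\sum_{k=1}^K\Dup_{h+1}^k=q\,(\Over_{h+1}-\Gap_{h+1}).
\]

By Lemma~\ref{lem:count}, at most $\Gamma$ records are ever nonempty. Their final counts $n_1,n_2,\dots$ sum to at most $K$. Since $\sum_{n\le n_b}n^{-1/2}\le2\sqrt{n_b}$, the Cauchy--Schwarz inequality bounds the sum of the second terms by $4\sqrt{H^3\iota\,\Gamma K}$.

The last two terms sum to at most $9K\varepsilon+\Width_h/(4H)$. This proves \eqref{eq:over}.

\medskip
\textbf{Bound on $\Under_h$}. The second inequality of Lemma~\ref{lem:valid}(c) gives \eqref{eq:regular} with $\Dlo$ in place of $\Dup$. These errors are also nonnegative, and $\sum_k\Dlo_{h+1}^k=\Under_{h+1}+\Gap_{h+1}$. The same summation proves \eqref{eq:under}. \qed

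\subsection{Proof of Theorem~\ref{thm:main}}

Work on $\cE$. Adding \eqref{eq:over} and \eqref{eq:under} gives
\[
\Big(1-\frac1{2H}\Big)\Width_h\le q\,\Width_{h+1}+2\Lambda .
\]
Since $(1-\frac1{2H})^{-1}\le q$, we get $\Width_h\le q^2\,\Width_{h+1}+2q\Lambda$. Using $\Width_{H+1}=0$ and $q^H\le e$,
\[
\Width_h\le2\Lambda\sum_{j=0}^{H-1}q^{2j+1}\le2e^2H\Lambda\le16H\Lambda .
\]
Let $Y_h=\Over_h-\Gap_h=\sum_k\Dup_h^k$, so that $Y_h\ge0$ and $Y_{H+1}=0$. Inequality \eqref{eq:over} now gives
\[
\Gap_h\le qY_{h+1}-Y_h+5\Lambda .
\]
Multiply by $q^{h-1}$ and sum over $h$. The terms in $Y$ telescope, and $\Gap_h\ge0$, so
\[
\sum_{h=1}^H\Gap_h\le\sum_{h=1}^Hq^{h-1}\Gap_h\le-Y_1+5\Lambda H(q^H-1)\le9H\Lambda .
\]
The right side equals $45\sqrt{H^5\iota\,\Gamma K}+81HK\varepsilon$. Lemma~\ref{lem:decomp}, the inequality $H^2\sqrt{K\iota}\le\sqrt{H^5\iota\,\Gamma K}$ and a union bound finish the proof. \qed

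\subsection{Proof of Lemma~\ref{lem:poly}}

Let $u=(x(z)-x_0)/\lambda$. On $C$ we have $\|u\|\le1$, so each monomial is at most one in absolute value, and $\|\phi\|\le1$.

By \eqref{eq:bochner}, the cosine and sine of $\ip{\omega}{x(z)}$ form a feature map for $\kappa$ with values in $L_2(\Pi;\real^2)$. Hence there is a complex function $g$ with $\E|g(\omega)|^2\le B^2$ and
\[
f(z)=\mathrm{Re}\;\E\big[g(\omega)\,e^{\mathrm{i}\lambda\ip{\omega}{u}}\big],
\]
where the factor $e^{\mathrm{i}\ip{\omega}{x_0}}$ has been absorbed into $g$. Let $\tau(\omega)=(\lambda\|\omega\|)^{p+1}/(p+1)!$. When $\tau(\omega)\le1$, replace the exponential by its Taylor polynomial of degree $p$ in $u$. Otherwise, replace it by $0$. The error of this replacement is at most $\min\{1,\tau(\omega)\}$. The Cauchy--Schwarz inequality gives the approximation bound.

If $\tau(\omega)\le1$, then $\lambda\|\omega\|\le p+1$. The absolute values of the Taylor coefficients then sum to at most $e^{\lambda\|\omega\|_1}\le e^{\sqrt d(p+1)}$. The coefficient vector of the approximating polynomial thus has norm at most $Be^{\sqrt d(p+1)}$. Take $\theta$ to be $\sqrt D$ times this vector. \qed

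\subsection{Proof of Theorems~\ref{thm:rank}, \ref{thm:matern}, \ref{thm:gauss} and~\ref{thm:approx}}

\textbf{Finite rank kernels}. Each $Q_h^*$ equals $\ip{\theta_h}{\phi}$ for some $\|\theta_h\|\le B$. So Assumption~\ref{as:approx} holds with $m=1$, $R=B$ and $\varepsilon=1/K$. Apply Theorem~\ref{thm:main} with $\Gamma=2D\ell^2(65HD)^D$.

\medskip
\textbf{Mat\'ern kernels}. The constants $c_1,c_2,c_3$ depend only on $d$ and the kernel. The spectral density gives $\prob(\|\omega\|>y)\le c_1y^{-2\nu}$ for all $y>0$. With $p=\lceil\nu\rceil$,
\[
\E\min\{1,(\lambda\|\omega\|)^{2p+2}\}=\int_0^1\prob\big(\lambda\|\omega\|>y^{1/(2p+2)}\big)\,dy\le c_1\lambda^{2\nu}\int_0^1y^{-\nu/(p+1)}\,dy .
\]
The last integral is finite. Take as cells the preimages under $x$ of the $M^d$ cubes, and apply Lemma~\ref{lem:poly} at the center of each cube with $\lambda=\sqrt d/M$. Assumptions~\ref{as:approx} and~\ref{as:poly} then hold with constant $D$ and
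\[
R=c_2B,\qquad\varepsilon=c_3BM^{-\nu}.
\]
For H\"older functions, Taylor's theorem at the centers gives the same conclusion.

Let $M_0=(B^2K/H^{d+3})^{1/(2\nu+d)}$. The claimed bound is $\widetilde O(U)$, where
\[
U=HKB\,M_0^{-\nu}=\sqrt{H^{d+5}M_0^dK}.
\]
If $M_0<1$ or $c_3BM^{-\nu}>1$, then $HK=O(U)$, and the claim holds for any choice of parameters. Otherwise $M_0\le M\le2M_0$ and $\ell=O(\log(2BHK))$, so $\Gamma=O(\ell^2H^dM_0^d)$. Both terms in Theorem~\ref{thm:main} are then $\widetilde O(U)$.

\medskip
\textbf{Gaussian kernel}. Let $\Pi=N(0,b^2I)$. Apply Lemma~\ref{lem:poly} on the whole cube with $\lambda=\sqrt d$, and write $n=p+1$. We have $\E\|\omega\|^{2n}\le b^{2n}(d+2n)^n$ and $n!\ge(n/e)^n$. The approximation error is therefore at most
\[
B\Big(\frac{e\,b\sqrt{d(d+2n)}}{n}\Big)^n .
\]
This is at most $B2^{-n}$ for all $n\ge n_0$, where $n_0\ge1$ depends only on $b$ and $d$. Take $p=n_0+\lceil\log_2(BK)\rceil$, $\varepsilon=1/K$, and $R$ as in Lemma~\ref{lem:poly}. Then $D\le(p+1)^d$ and $\ell=O(\log(2BHK))$. Hence
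\[
\Gamma=2D\ell^2(1500\,pHD^2)^d=\widetilde O(H^d),
\]
and Theorem~\ref{thm:main} gives the claim.

\medskip
\textbf{Approximation error}. If $\varepsilon+\zeta>1$, then $\Reg(K)\le HK\le81HK(\varepsilon+\zeta)$, which suffices. Otherwise, apply the approximations above to $f_{h,i}$ on $C_i$. By the triangle inequality, Assumption~\ref{as:approx} holds with the same $R$ and with accuracy $\varepsilon+\zeta$. This change does not increase $\ell$ or $\Gamma$. The bound of Theorem~\ref{thm:main} thus increases by at most $81HK\zeta$. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We follow the bump construction of \cite{scarlett}. On $\real^d$, the Mat\'ern RKHS is the Sobolev space of order $\nu+d/2$, with an equivalent norm, and restriction to a subset does not increase the RKHS norm \cite[Chapter 10]{wendland}. Let $f_0$ be a smooth compactly supported function equal to $1/2$ on $[0,1]^d$, and let $B_0$ be the larger of $1$ and twice its norm. Let $g$ be smooth and supported in $(-1/2,1/2)^d$, with $g(0)=1$. By scaling, every translate of $g(M\,\cdot)$ has norm at most $c_4M^\nu$ for $M\ge1$, where $c_4$ is a constant. Set
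\[
M=\big\lceil(2B^2K/c_4^2)^{1/(2\nu+d)}\big\rceil,\qquad \gamma=\frac{B}{2c_4M^\nu}.
\]
Then $K\gamma^2\le M^d/8$. For large $K$ we also have $M^d\ge4$ and $\gamma\le1/4$.

Take one state and $M^d$ actions, mapped by $x$ to the centers of the cubes of side $1/M$. Rewards after the first step are zero. Under $\prob_0$, all first-step rewards are Bernoulli$(1/2)$. Under $\prob_a$, action $a$ instead has mean $1/2+\gamma$. In the latter problem, $Q_1^*$ is the restriction of $f_0+\gamma\,g(M(\cdot-x(a)))$, so its norm is at most $B$. The other $Q_h^*$ vanish.

Let $n_a$ count the first-step plays of $a$, and choose $a$ with $\E_0n_a\le K/M^d$. By the chain rule for relative entropy,
\[
\mathrm{KL}(\prob_0\,\|\,\prob_a)=-\tfrac12\log(1-4\gamma^2)\,\E_0n_a\le4\gamma^2K/M^d\le\tfrac12 .
\]
Pinsker's inequality gives $\E_an_a\le K/4+K/2$. The expected regret under $\prob_a$ is thus at least $\gamma K/4$, which has the stated order. \qed

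\end{document}
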